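# Teachability and Compressibility in Computational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which concept classes can be taught to a polynomial-time learner by polynomially many examples when an adversary may add further correct examples. Learners are non-uniform and output circuits, and teachers are computationally unbounded. For every class that can be evaluated in polynomial time, we show that a learner whose time is polynomial in the length of the truth table can be replaced by one whose time is polynomial in the length of the sample. If the class is also closed under conjunction with CNFs of parities, as circuits and formulas are, then it is teachable if and only if its truth tables can be efficiently compressed to a length polynomial in that of their representations. On average, all samplable distributions of circuits are teachable if and only if there are no infinitely-often one-way functions secure against circuits.

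**Keywords:** Teaching, Computational Learning, Compression, Minimum Circuit Size, One-Way Functions.

## 1 Introduction

Shinohara and Miyano [23] asked whether a teacher can save a learner's time. Assuming **RP**≠**NP**, they answered yes, with a teacher who spells out the name of the target in the examples. To exclude such coding, Goldman and Mathias [7] required the learner to succeed even after an adversary has added arbitrary correct examples. This has become the standard criterion for collusion-free teaching [17], and a closely related criterion is used in grammatical inference [6].

Little is known about the learner's time under this criterion. Classes learnable in deterministic polynomial time from example-based queries are teachable [7], and DNF formulas become teachable if interaction is allowed [19]. We know of no earlier characterization of the classes that can be taught to an efficient learner. This paper gives one.

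Throughout, concepts have $n$ variables and $s$-bit representations that can be evaluated in polynomial time. The teacher is computationally unbounded. The learner knows $n$ and the bound $s$, may output any circuit, and is non-uniform. We do not know how to remove the non-uniformity.

We first determine how much time a teacher saves. Every class can be taught as long as the adversary leaves an inverse-polynomial fraction of the truth table unrevealed (Theorem 1). Hence, even against an unrestricted adversary, a learner running in time $\mathrm{poly}(2^n,s)$ can be replaced by a polynomial-time learner (Theorem 2).

Our main result concerns classes closed under conjunction with CNFs of parities, such as circuits, formulas and branching programs. For these classes the following are equivalent (Theorem 3 and Corollary 2).

- The class can be taught to a polynomial-time learner by $\mathrm{poly}(n,s)$ examples.
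- Its truth tables can be compressed to $\mathrm{poly}(n,s)$ bits and restored, in non-uniform time $\mathrm{poly}(2^n,s)$.
- Within the same time, its truth tables can be told apart from those whose Kolmogorov complexity exceeds some polynomial in $n$ and $s$.

Thus efficient teaching is equivalent to a worst-case gap version of the minimum circuit size problem. The equivalence is not evident in either direction. A compressor has no teacher and sees the whole table, while a learner has to predict values it has not seen.

Finally, for samplable distributions of circuits, one-way functions are the only obstacle to teaching (Theorem 4). Here one-wayness is meant infinitely often and against circuits.

The closest earlier works are the following. Bshouty et al. [3] learn circuits by a randomized halving algorithm with an **NP** oracle, and Section 3 adapts this algorithm. Carmosino et al. [4] obtain approximate learning under the uniform distribution from natural properties [22], and Oliveira and Santhanam [21] prove a speedup theorem in that setting. Section 4 builds on their use of the Nisan–Wigderson generator, but teaching requires the target to be recovered exactly. Hirahara [12] obtains exact descriptions from tests for time-bounded Kolmogorov complexity. He applies an error-correcting code to the whole string, which is not known to preserve small circuits. We instead hash the remaining errors into cells and apply the generator to whole cells.

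## 2 Preliminaries on Teachability and Compressibility

Let $n,s\ge1$, $X_n=\{0,1\}^n$ and $N=2^n$. A *concept* is a function $f:X_n\to\{0,1\}$, which we identify with its *table* of $N$ bits. A *concept class* $C$ is given by a polynomial-time algorithm that computes a bit $c_r(x)$ from a *representation* $r$ and a point $x$. Let $C_{n,s}$ be the set of concepts $c_r$ on $X_n$ with $r\in\{0,1\}^s$. We assume that representations can be padded, so that $C_{n,s}\subseteq C_{n,s+1}$. CIRCUIT denotes the class of Boolean circuits under a standard encoding.

A *sample* of $f$ is a set of examples $\langle x,f(x)\rangle$. A *learner* maps a sample to a circuit. Polynomial bounds are nondecreasing and take positive integer values. Logarithms written $\log$ are binary.

Learners, compressors and tests are deterministic unless stated otherwise, and they receive $n$ and $s$. Unless called *uniform*, they may read advice that depends only on $n$, $s$ and the input length. The length of the advice counts toward the running time, so they are equivalent to circuit families. *Table time* means time $\mathrm{poly}(N,s)$. A learner runs in *polynomial time* if it takes time $\mathrm{poly}(n,s,|S|)$ on a sample $S$.

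**Definition 1** ([7]) A sample $T$ of $f$ is a *robust key* to $f$ for a learner $L$ if it satisfies the condition (1):

(1) For every sample $S$ of $f$ with $T\subseteq S$, the circuit $L(S)$ computes $f$ on all of $X_n$.

**Definition 2** A class $C$ is *polynomial-time teachable* if there are a polynomial-time learner $L$ and a polynomial $p$ satisfying the condition (2):

(2) For all $n$ and $s$, every $f\in C_{n,s}$ has a robust key for $L$ of size at most $p(n,s)$.

If $L$ is allowed table time, we say that $C$ is *table-time teachable*.

We compare teachability with three notions that involve no teacher. A *self-directed learner* [8] repeatedly chooses an unseen point, predicts its label and is told the true label, until it has seen all of $X_n$.

**Definition 3** A class $C$ is *self-directed learnable* if some self-directed learner, whose whole run takes table time, makes at most $\mathrm{poly}(n,s)$ mistakes on every $f\in C_{n,s}$.

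**Definition 4** A class $C$ is *compressible* if there are a polynomial $p$ and table-time algorithms $Enc$ and $Dec$ satisfying the condition (3):

(3) $Enc$ maps tables to strings of length $p(n,s)$, and $Dec(Enc(f))=f$ for all $f\in C_{n,s}$.

It is *recognizable* if there are a polynomial $p$ and a table-time test $R$ satisfying the condition (4):

(4) $R$ accepts every table in $C_{n,s}$ and accepts at most $2^{p(n,s)}$ tables in all.

Compression in table time was studied in [5], where the output has to be a circuit. Here it may be any string that is decodable in table time.

The following proposition collects the easy relations. Its first part is the usual simulation argument of [7].

**Proposition 1**

(a) For every table-time self-directed learner $A$, there is a table-time learner $L$ such that, for every $f$, the examples on which $A$ errs form a robust key to $f$ for $L$.

(b) A self-directed learnable class is table-time teachable and compressible.

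(c) A compressible class is recognizable.

**Proof** (a) The learner $L$ runs $A$. It answers with the label in $S$ if the chosen point occurs in $S$, and otherwise confirms the prediction. If $S$ contains all mistakes of the true run, then by induction every answer is correct. So $L$ obtains the table of $f$ and outputs a circuit for it.

(b) Teachability follows from (a). Let $Enc$ run $A$ on the table and list its mistakes, padded to a fixed length. Let $Dec$ apply $L$ to this list.

(c) Accept a table $y$ if and only if $Dec(Enc(y))=y$. □

## 3 Time Saved by a Teacher

This section shows that the adversary cannot stop a teacher from sending representations, except by revealing almost the whole table. The adversary can send false representations as well, so we also need a learner that is unaffected by them.

### 3.1 Sending representations

We combine the Parvaresh–Vardy code, analyzed as in [10], with an extractor used as a code [25]. We need two known facts.

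First, in characteristic 2, irreducible polynomials can be constructed and roots of polynomials can be found in deterministic polynomial time [1, 24].

Second, for $b\ge2n$ and $0<\varepsilon<1$ there is a polynomial-time computable map $Ext:\{0,1\}^b\times\{0,1\}^d\to X_n$ with $d=O(\log(b/\varepsilon))$ and the following property [10]. If $u$ is uniform on a set of at least $2^{2n}$ strings and $w$ is uniform and independent of $u$, then $Ext(u,w)$ is within statistical distance $\varepsilon/2$ of uniform.

We take $1/\varepsilon$ to be an integer greater than 1.

**Lemma 1** For all $n,s,\varepsilon$, one can assign a set $\Gamma(r)\subseteq X_n$ to each $r\in\{0,1\}^s$ so that uniform algorithms do the following:

(a) Given $r$, list $\Gamma(r)$ in time $\mathrm{poly}(n,s,1/\varepsilon)$.

(b) Given $U\subseteq X_n$ with $|U|\le(1-\varepsilon)N$, list all $r$ with $\Gamma(r)\subseteq U$ in time $\mathrm{poly}(n,s,1/\varepsilon,|U|)$.

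**Proof** Let $\kappa=2^a$ be the least power of two with $\kappa\ge\max(s,2n)$. Let $\mathbb F$ be the field with $\kappa^3$ elements, and let $E\in\mathbb F[Y]$ be irreducible of degree $s$. Regard $r$ as the polynomial whose coefficients are its bits. Put $r_j=r^{\kappa^j}\bmod E$. For $1\le m\le\kappa$, define

$$\Sigma_m(r)=\{(r_0(y),\dots,r_{m-1}(y))\mid y\in\mathbb F\}\subseteq\mathbb F^m=\{0,1\}^{3am}.$$

We claim that, given $\Lambda\subseteq\mathbb F^m$ with $|\Lambda|<\kappa^m$, all $r$ with $\Sigma_m(r)\subseteq\Lambda$ can be found in time $\mathrm{poly}(\kappa^m)$.

By linear algebra, find a nonzero polynomial $Q(Z_0,\dots,Z_{m-1})$ of degree less than $\kappa$ in each variable that vanishes on $\Lambda$. Suppose $\Sigma_m(r)\subseteq\Lambda$. Then $Q(r_0(Y),\dots,r_{m-1}(Y))$ vanishes on $\mathbb F$. Its degree is at most $m(\kappa-1)(s-1)<\kappa^3$, so it is zero. Therefore $r$, as an element of the field $\mathbb F[Y]/(E)$, is a root of

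$$Q(Z,Z^\kappa,\dots,Z^{\kappa^{m-1}}).$$

Distinct monomials of $Q$ give distinct powers of $Z$, so this polynomial is nonzero. Its degree is less than $\kappa^m$. Finding and testing its roots proves the claim.

Let $m_0=\lfloor n/(3a)\rfloor$, $m_1=\lceil2n/a\rceil$ and $b=3am_1$. Define $\Gamma(r)$ as the union of two sets:

- the strings of $\Sigma_{m_0}(r)$, padded with zeros to length $n$ (omitted if $m_0=0$);
- the points $Ext(u,w)$ for all $u\in\Sigma_{m_1}(r)$ and all $w\in\{0,1\}^d$.

Then (a) holds. For (b), we may assume $U\ne\emptyset$. It suffices to find a superset of the required list, since each member can be tested.

Suppose $|U|<\kappa^{m_0}$. Take the least $m$ with $\kappa^m>|U|$, so that $1\le m\le m_0$ and $\kappa^m\le\kappa|U|$. Apply the claim to the set of $3am$-bit prefixes of points in $U$.

Otherwise $|U|\ge\kappa^{m_0}\ge2^{n/3}/\kappa$, so $N\le(\kappa|U|)^3$. We can then afford to examine all $2^b\le N^6\kappa^3$ strings $u$. Let $\Lambda$ consist of those with $Ext(u,w)\in U$ for every $w$. Since $U$ has density at most $1-\varepsilon$, the property of $Ext$ gives $|\Lambda|<2^{2n}\le\kappa^{m_1}$. Apply the claim with $m=m_1$. □

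### 3.2 Ignoring false representations

The algorithm of [3] takes majority votes of randomly chosen consistent representations. We choose the voters by minimum hash value, as in [2]. Once the true minimizers have been supplied, further representations cannot change the vote.

Let $k=16(n+2)(90s+1)+1$, and let $\pi=(\pi_1,\dots,\pi_k)$ be affine maps from $\mathbb F_2^s$ to itself. For a set $W$ of examples, let $V(W)$ be the set of $r\in\{0,1\}^s$ consistent with $W$. For nonempty $V\subseteq\{0,1\}^s$, the $j$th *voter* of $V$ is the $r\in V$ for which $(\pi_j(r),r)$ is lexicographically least. Let $h_V$ be the majority vote of the concepts represented by the $k$ voters.

We call $\pi$ *good* if it satisfies the condition (5):

(5) Whenever $|W|\le90s$ and $V=V(W)\ne\emptyset$, at each $x\in X_n$ at least $|V|/128$ members of $V$ agree with $h_V$.

**Lemma 2** A uniformly random $\pi$ is good with probability at least $1-2^{-(n+s)}$.

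**Proof** Fix $W$, $x$ and a label. Let $V'$ be the set of members of $V=V(W)$ that give $x$ this label, and suppose $|V'|<|V|/128$. If $V'$ is empty, no voter belongs to it.

Otherwise $|V|>128$, and we choose $t$ with $8\le|V|2^{-t}<16$. The values of $\pi_j$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that no member of $V$ has a value starting with $t$ zeros is at most $1/8$. The probability that some member of $V'$ has such a value is also at most $1/8$. Hence the $j$th voter lies in $V'$ with probability at most $1/4$.

By Hoeffding's inequality, the label wins the vote with probability at most $\exp(-k/8)$. There are at most $2^{(n+2)(90s+1)}$ choices of $W$, $x$ and the label. A union bound completes the proof. □

**Theorem 1** Let $C$ be any concept class. There is a uniform learner $L_0$, which receives $\pi$ and $\varepsilon$ and runs in time $\mathrm{poly}(n,s,1/\varepsilon,|S|)$, with the following property. If $\pi$ is good, then every $f\in C_{n,s}$ has a sample $T_0$ of size $\mathrm{poly}(n,s,1/\varepsilon)$ such that $L_0(S)$ computes $f$ for every sample $S$ of $f$ with

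$$T_0\subseteq S\quad\text{and}\quad|S|\le(1-\varepsilon)N.$$

**Proof** Consider the following procedure on a set $P$ of representations and a sample $S$. Start with $W=\emptyset$. Form $h=h_{P\cap V(W)}$. If $h$ is consistent with $S$, output it. Otherwise add to $W$ the lexicographically first example of $S$ on which $h$ errs, and repeat. Give up if $P\cap V(W)$ becomes empty or $|W|$ exceeds $90s$.

The *ideal run* uses $P=\{0,1\}^s$ and the sample of all $N$ examples of $f$. In this run $V(W)$ always contains a representation of $f$. By (5), each added example removes at least a $1/128$ fraction of $V(W)$. Thus at most $128s\ln2<90s$ examples are added, and the output computes $f$.

Let $T_0$ consist of the examples added in the ideal run, together with the examples of $f$ on $\Gamma(r)$ for every voter $r$ of that run. Its size is polynomial.

The learner $L_0$ uses Lemma 1 to list the set $P$ of all $r$ such that every point of $\Gamma(r)$ occurs in $S$. It then runs the procedure on $P$ and $S$.

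We show by induction that this run coincides with the ideal run. Suppose both have reached the same $W$. The voters of $V(W)$ belong to $P$, so they are also the voters of $P\cap V(W)$. Both runs therefore form the same $h$. If $h=f$, both stop. Otherwise the first point of $X_n$ at which $h$ errs occurs in $T_0$, so both add the same example. □

The string $\pi$ does not depend on the target and may be known to the adversary.

### 3.3 Table time and polynomial time

**Theorem 2** Let $C$ be any concept class. For every table-time learner $L_1$ there is a polynomial-time learner $L$ with the following property. If $f\in C_{n,s}$ has a robust key $T_1$ for $L_1$, then it has a robust key for $L$ of size at most $|T_1|+\mathrm{poly}(n,s)$. In particular, for non-uniform learners, $C$ is polynomial-time teachable if and only if it is table-time teachable.

**Proof** Take a good $\pi$ as advice and let $\varepsilon=1/2$. If $|S|\le N/2$, run $L_0$. Otherwise run $L_1$, whose time is now polynomial in $|S|$ and $s$. Then $T_0\cup T_1$ is a robust key. □

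Theorem 2 already applies to classes for which no polynomial-time learning algorithm is known.

**Corollary 1** Let $G_n$ be a family of concepts on $X_n$ that have $O(n)$-bit names and can be evaluated in polynomial time. The class of majority votes of an odd number of members of $G_n$, represented by the lists of their names, is polynomial-time teachable by a non-uniform learner.

**Proof** We use a Winnow-type algorithm [18]. Give each name weight 1, and put $\eta=1/(2s)$. Visit the points in order and predict by weighted majority. After a mistake, multiply the weights of the correct names by $1+\eta$ and the others by $1-\eta$. The total weight never increases, so every weight is at most $2^{O(n)}$.

The target has $t\le s$ voters, and at each point more of them are right than wrong. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, each mistake raises the sum of the natural logarithms of their weights by at least $\eta-t\eta^2\ge\eta/2$. This sum is $O(sn)$, so there are $O(s^2n)$ mistakes. The run takes table time. Apply Proposition 1 and Theorem 2. □

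With the constants included in $G_n$, this covers DNF formulas. It also covers unions, intersections and majority votes of the threshold functions of [23].

## 4 Teachability and Compressibility

We now characterize teachability under a closure assumption.

**Definition 5** A *mask* of size $t$ is a conjunction of at most $t$ clauses, each a disjunction of at most $t$ affine equations over $\mathbb F_2$. A class $C$ is *closed under masks* if there is a polynomial $q$ satisfying the condition (6):

(6) For all $f\in C_{n,s}$, all $\mu\ge0$ and every mask $\varphi$ of size $t$ on $n+\mu$ variables, the concept $f(x)\wedge\varphi(x,y)$ belongs to $C_{n+\mu,\,q(n,s,\mu,t)}$.

Circuits, formulas and branching programs are closed under masks, since each of these models computes parities, disjunctions and conjunctions in polynomial size.

**Theorem 3** Let $C$ be a concept class closed under masks. For non-uniform algorithms, the following statements are equivalent:

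(a) $C$ is polynomial-time teachable.

(b) $C$ is table-time teachable.

(c) $C$ is self-directed learnable.

(d) $C$ is compressible.

(e) $C$ is recognizable.

Theorem 2 gives (a) ⇔ (b). Proposition 1 gives (c) ⇒ (b) and (c) ⇒ (d) ⇒ (e). It remains to derive (c) from each of (b) and (e). The next three subsections do this as follows.

- A random hash splits $X_n$ into cells, most of which contain at most one error of the learner's current table.
- Under (b) or (e), reading polynomially many cells lets the learner correct almost all such cells.
- Repeating this removes every error at the cost of polynomially many mistakes.

### 4.1 Cells and probes

Assume (b) or (e), and let $p$ be the polynomial in (2) or (4), respectively. Let $f\in C_{n,s}$ be the target. Let $\beta$ be the least power of two with $\beta\ge64(n+1)$, and put

$$\gamma=\beta^{-2},\qquad t=2(n+\log\beta)^2,\qquad s'=q(n,s,\mu,t),\qquad p'=p(n+\mu,s').$$

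Here $\mu$ is the least positive integer for which

$$M:=2^\mu\ge8(p'+1)/\gamma.$$

The right side is bounded by a polynomial in $n$, $s$ and $\mu$. Hence $\mu=O(\log(n+s))$ and $M=\mathrm{poly}(n,s)$.

Fix a table $g$, which is the learner's current guess, and let $Z=\{x\mid g(x)\ne f(x)\}$. Fix also a linear map $H:\mathbb F_2^n\to\mathbb F_2^\ell$ with $\log\beta\le\ell\le n+\log\beta$.

For $v\in\{0,1\}^\ell$, the *cell* $v$ is the possibly empty set $H^{-1}(v)$. Its *block* is the table

$$B_v(x)=f(x)\wedge[H(x)=v].$$

A *candidate* for $v$ is a table obtained from $g(x)\wedge[H(x)=v]$ by changing at most one value inside the cell. There are at most $N+1$ candidates. The cell is *light* if it contains at most one point of $Z$, that is, if $B_v$ is a candidate.

We arrange blocks by the polynomial design of Nisan and Wigderson [20]. Let $\mathbb K$ be the smallest field of characteristic 2 with at least $\ell$ elements, and let $\alpha_1,\dots,\alpha_\ell\in\mathbb K$ be distinct. Identify $\{1,\dots,M\}$ with $\{0,1\}^\mu$. For each such $j$, let $P_j$ be the polynomial of degree less than $\mu$ whose coefficients are the bits of $j$, and put

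$$I_j=\{(a,P_j(\alpha_a))\mid1\le a\le\ell\}.$$

Then $|I_i\cap I_j|<\mu$ for $i\ne j$. For a bit string $z$ indexed by $\{1,\dots,\ell\}\times\mathbb K$, let $z_j\in\{0,1\}^\ell$ be its restriction to $I_j$, ordered by $a$. Define

$$F_z(x,j)=B_{z_j}(x).$$

Thus the table of $F_z$ consists of $M$ blocks, one in each *position* $j$.

**Lemma 3** $F_z\in C_{n+\mu,s'}$ for every $z$.

**Proof** We have $F_z(x,j)=f(x)\wedge[H(x)=z_j]$. The equation $H(x)=z_j$ is the conjunction, over all $a$ and all $c\in\mathbb K$, of the clauses

$$P_j(\alpha_a)\ne c\quad\text{or}\quad H(x)_a=z(a,c).$$

The element $P_j(\alpha_a)$ is $\mathbb F_2$-linear in the bits of $j$. So each clause is a disjunction of $\log|\mathbb K|+1$ affine equations. There are $\ell|\mathbb K|\le2\ell^2\le t$ clauses. Apply (6). □

Note that $F_z$ does not depend on $g$. This matters because $g$ need not have a small circuit.

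A *probe* is the following randomized step of a self-directed learner. Choose a position $i$, and choose the bits of $z$ outside $I_i$, all uniformly. For each $v$, let $z^v$ be the completion of these bits with $z^v_i=v$. Then *read* the cells $z^v_j$ for all $v$ and all $j\ne i$. To read a cell, the learner predicts $g(x)$ at each of its unseen points and receives $f(x)$.

Probes have two properties.

(7) If $v$ is uniform and independent of the probe, then $z^v$ is uniform and independent of $i$.

(8) The expected number of mistakes in a probe is at most $M^2|Z|2^{-\ell}$.

The first is immediate. For the second, fix $i$ and $j\ne i$. As $v$ varies, $z^v_j$ ranges over the strings that take prescribed, uniformly random values in $\ell-|I_i\cap I_j|$ places. A given point of $Z$ lies in one of these cells with probability $2^{|I_i\cap I_j|-\ell}\le M2^{-\ell}$. Summing over $Z$ and $j$ gives (8).

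### 4.2 Guessing the blocks

**Lemma 4** There is a randomized table-time procedure which, given $g$ and $H$, makes at most $J=4(n+1)M^2/\gamma^2$ probes and outputs a candidate for every cell. The expected number of light cells $v$ whose output differs from $B_v$ is at most $\gamma2^\ell$.

**Proof** *Case 1: $C$ is table-time teachable.* Let $L$ be the learner for the parameters $n+\mu$ and $s'$. By Lemma 3, we can fix for each $z$ a robust key to $F_z$ of size at most $p'$. These keys are used only in the analysis.

Make one probe. For each $v$, the values of $F_{z^v}$ in all positions other than $i$ are now known. Give all these examples to $L$, and evaluate its hypothesis in position $i$. Output the resulting table if it is a candidate for $v$. Otherwise output any candidate.

If the key to $F_{z^v}$ has no example in position $i$, the resulting table is $B_v$. By (7), for uniform $v$ the key meets position $i$ with probability at most $p'/M\le\gamma$. This proves the lemma in Case 1.

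*Case 2: $C$ is recognizable.* Let $R$ be the test for the parameters $n+\mu$ and $s'$. We combine a hybrid argument with multiplicative updates, in the spirit of [26].

For each cell $v$, keep a distribution $Q_v$ on its candidates, initially uniform. A *noisy block* for a light cell $v$ equals $B_v$ with probability $1/2$ and is otherwise drawn from $Q_v$. A noisy block for any other cell $v$ always equals $B_v$. The learner can generate noisy blocks for every cell it has read.

Put $\eta=\gamma/(2M)$ and perform $J$ rounds. Each round makes a fresh probe and then does the following for every $v$.

1. Form a table with $B_{z^v_j}$ in each position $j<i$, and an independent noisy block for the cell $z^v_j$ in each position $j>i$. Use the distributions from the start of the round.
2. For each candidate $B$ for $v$, put $B$ in position $i$. Let $R_v(B)\in\{0,1\}$ be the answer of $R$ on the completed table, where 1 means acceptance.
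3. Multiply $Q_v(B)$ by $(1+\eta)^{R_v(B)}$ and normalize.

At the end, choose one of the $J$ rounds uniformly. For each $v$, output a candidate drawn from the distribution $Q_v$ held at the start of that round. All of this takes table time.

To analyze a round, condition on the distributions at its start. Put $w(v)=1-Q_v(B_v)$ for light cells and $w(v)=0$ for the others. Let $\rho$ be the average of $w(v)$ over all $2^\ell$ cells.

For $0\le i\le M$, let $A_i$ be the probability that $R$ accepts the following table: $z$ is uniform, the first $i$ positions hold the blocks of $F_z$, and each remaining position $j$ holds an independent noisy block for $z_j$. By Lemma 3, $A_M=1$.

We bound $A_0$. Put $Y=\sum_jw(z_j)$. A noisy block for $v$ takes any particular value with probability at most $1-w(v)/2$. Since $R$ accepts at most $2^{p'}$ tables, for fixed $z$ it accepts the entirely noisy table with probability at most

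$$2^{p'}\prod_j\bigl(1-w(z_j)/2\bigr)\le2^{p'}\exp(-Y/2).$$

This is at most $1/2$ when $Y\ge2(p'+1)$. Each $z_j$ is uniform, so $\mathbf E\,Y=M\rho$. Since $0\le Y\le M$,

$$\Pr[Y\ge2(p'+1)]\ge\rho-2(p'+1)/M\ge\rho-\gamma/4.$$

Therefore $A_M-A_0\ge(\rho-\gamma/4)/2$.

Now define

$$\Delta=2^{-\ell}\sum_{v\text{ light}}\Bigl(R_v(B_v)-\sum_BQ_v(B)R_v(B)\Bigr).$$

The tables defining $A_i$ and $A_{i-1}$ differ only in whether position $i$ is noisy. By (7) and the definition of noisy blocks, $A_i-A_{i-1}=\frac12\mathbf E[\Delta\mid i]$. Averaging over $i$ gives

$$\mathbf E\,\Delta=\frac2M(A_M-A_0)\ge\frac{\rho-\gamma/4}{M}.$$

Consider the potential

$$\Phi=2^{-\ell}\sum_{v\text{ light}}\ln\frac1{Q_v(B_v)}.$$

It is nonnegative and initially at most $\ln(N+1)\le n+1$. In one round, the term for $v$ changes by

$$\ln\Bigl(1+\eta\sum_BQ_v(B)R_v(B)\Bigr)-R_v(B_v)\ln(1+\eta).$$

Since $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$, the change in $\Phi$ is at most $-\eta\Delta+\eta^2/2$. By the choice of $\eta$, its conditional expectation is at most $-(\eta/M)(\rho-\gamma/2)$.

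Summing over the rounds and using $\Phi\ge0$, we find that the average of $\mathbf E\,\rho$ over the $J$ rounds is at most

$$\frac\gamma2+\frac{(n+1)M}{\eta J}=\gamma.$$

This average is exactly the expected fraction of cells that are light and receive a wrong output. □

### 4.3 Removing all errors

**Proof of Theorem 3** Assume (b) or (e). We first construct a randomized self-directed learner.

Start with $g=0$ and perform $n+1$ stages, with $D=N,N/2,\dots,1$ in turn. In a stage, define $\ell$ by $2^\ell=\beta D$ and choose the linear map $H$ uniformly. Run the procedure of Lemma 4, and replace $g$ on each cell by the candidate output for it. After the last stage, predict all unseen points by $g$.

Suppose a stage begins with $|Z|\le D$, as the first one does. Two distinct points share a cell with probability $2^{-\ell}$. So the expected number of points of $Z$ in cells that are not light is at most $D^2/2^\ell=D/\beta$.

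A candidate changes at most one value of $g$. Hence a cell with $u\ge2$ errors has at most $u+1\le3u/2$ errors afterwards. A light cell has no errors afterwards if its output is correct, and at most two otherwise. The expected number of errors after the stage is therefore at most

$$\frac{3D}{2\beta}+2\gamma\beta D=\frac{7D}{2\beta}.$$

By Markov's inequality, more than $D/2$ errors remain with probability at most $7/\beta$. Thus, with probability at least $1-7(n+1)/\beta\ge7/8$, every stage ends with at most $D/2$ errors. In that case $g=f$ after the last stage.

By (8), a stage that begins with $|Z|\le D$ costs at most $JM^2$ mistakes in expectation. With probability at least $7/8$, all such stages together cost at most

$$K=8(n+1)JM^2$$

mistakes. Consequently the whole run makes at most $K$ mistakes with probability at least $3/4$.

All distributions used are explicit and rational. Sampling them with fair coins, in table time and with total statistical error at most $1/4$, leaves a success probability of at least $1/2$.

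Now perform up to $s+1$ independent runs, and abandon a run at its $(K+1)$st mistake. Labels seen in earlier runs are looked up, which changes neither the tables nor the probes of a run. For a fixed target, all runs are abandoned with probability at most $2^{-(s+1)}$. Since $|C_{n,s}|\le2^s$, some choice of coins succeeds for every target.

With these coins as advice, we obtain a deterministic table-time learner that makes at most $(s+1)(K+1)=\mathrm{poly}(n,s)$ mistakes. This proves (c). □

### 4.4 Teachability and the minimum size problem

**Corollary 2** Let $C$ be closed under masks. For non-uniform algorithms, $C$ is polynomial-time teachable if and only if there are a polynomial $p$ and a table-time test that accepts all of $C_{n,s}$ and rejects every table of Kolmogorov complexity greater than $p(n,s)$.

In particular, $C$ is polynomial-time teachable if, for some polynomial $p$, a table-time test accepts all of $C_{n,s}$ and rejects all tables outside $C_{n,p(n,s)}$.

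**Proof** A test of either kind accepts fewer than $2^{p(n,s)+1}$ tables, so Theorem 3 applies.

Conversely, a teachable class is recognizable. Take the lexicographically first circuit that satisfies (4) within the size bound of the test. It is computable from $n$ and $s$. Each table it accepts is determined by $n$, $s$ and its rank among the accepted tables. Such a table therefore has Kolmogorov complexity $\mathrm{poly}(n,s)$. □

Thus all circuits can be taught if minimum circuit size can be approximated, in table time, to within a polynomial in $n$ and the optimum. The implication (e) ⇒ (d) is a search-to-decision reduction. Such reductions for the minimum circuit size problem itself are studied in [27]. Ours starts from an arbitrary test satisfying (4) and produces a code rather than a circuit.

## 5 Teachability and One-Way Functions

Average-case hardness of gap problems for Kolmogorov complexity is known to characterize one-way functions [14]. This section proves a corresponding statement for teaching.

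A *sampler* is a uniform algorithm that, given $n$, $s$ and random coins, outputs an $s$-bit representation of a circuit on $X_n$ in time $\mathrm{poly}(n,s)$.

**Definition 6** A sampler is *teachable on average* if there are a polynomial $p$ and a learner $L$ satisfying the condition (9):

(9) For all $n$, $s$ and $\delta$ with $1/\delta$ a positive integer, $L$ runs in time $\mathrm{poly}(n,s,1/\delta,|S|)$, and with probability at least $1-\delta$ the sampled concept has a robust key for $L$ of size at most $p(n,s)$.

Here $L$ receives $\delta$, and its advice may depend on $\delta$. Only the target is random. The adversary is unrestricted, and the hypothesis must be exact.

A uniform polynomial-time function is *infinitely-often one-way* if no polynomial-size circuit family inverts it with inverse-polynomial probability, on uniform inputs of length $\lambda$, for all large $\lambda$. We use two standard facts, whose reductions work length by length.

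(10) If such functions exist, there is a uniform polynomial-time family $G_\omega:\{0,1\}^\lambda\to\{0,1\}$, with keys $\omega$ of polynomial length, that no polynomial-size oracle circuit family distinguishes from a random function with advantage $1/4$ for all large $\lambda$ [9, 11].

(11) If they do not exist, then for every uniform polynomial-time function $\psi$ and every polynomial $q$ there is a polynomial-size randomized circuit family $A$ with the following property. For all large $\lambda$ and uniform $u\in\{0,1\}^\lambda$, the pairs $(u,\psi(u))$ and $(A(\psi(u)),\psi(u))$ are within statistical distance $1/q(\lambda)$ [16].

**Theorem 4** For non-uniform learners, the following statements are equivalent:

(a) Every sampler is teachable on average.

(b) There is no infinitely-often one-way function.

**Proof** (a) ⇒ (b) Suppose that (b) fails, and take $G$ from (10). Choose an integer $a$ such that, for $\lambda\ge2$ and $n\le\lambda$, a circuit for $x\mapsto G_\omega(x0^{\lambda-n})$ can be written in $\lambda^a$ bits. Consider the sampler that puts $\lambda=\lfloor s^{1/a}\rfloor$ and outputs this circuit for a random $\omega$. If $\lambda<\max(n,2)$, it outputs the constant 0.

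Let $L$ and $p$ satisfy (9) for this sampler. Given a large $\lambda$, put $s=\lambda^a$ and $\delta=1/10$, and choose $n=O(\log\lambda)$ with $N\ge10p(n,s)$.

The following test has polynomial size. Query all $N$ points $x0^{\lambda-n}$, and choose one of them uniformly. Give the other $N-1$ examples to $L$, and accept if its hypothesis is correct at the omitted point.

A random function is accepted with probability $1/2$. For $G_\omega$, a robust key of size at most $p(n,s)$ exists with probability at least $9/10$, and it then misses the omitted point with probability at least $9/10$. The advantage is at least $0.31$, contrary to (10).

(b) ⇒ (a) We predict the table bit by bit, following the extrapolation method of [13, 15], and then speed up the learner by Theorem 1. Let the sampler use $k=k(n,s)\ge1$ coins $\omega$, and let $y(\omega)$ be the resulting table.

Define $\psi$ on $\lambda$-bit inputs as follows. Read numbers $n,s,i$ from the first $3\lfloor\log\lambda\rfloor$ bits, and read $\omega$ from the next $k(n,s)$ bits. Output $1^\lambda$, $n$, $s$, $i$ and the first $i$ bits of $y(\omega)$. Omit these last bits unless $n,s\ge1$, $i<2^n\le\lambda$, and the input is long enough to contain $\omega$. This function is computable in polynomial time. Apply (11) with $q(\lambda)=40\lambda^5$.

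Given $n,s,\delta$, take $\lambda$ to be a sufficiently large constant multiple of $N+s+k+1/\delta$. Conditioning on $n,s,i$ multiplies the statistical distance by at most $\lambda^3$. So for each $i<N$, the circuit $A$ samples $\omega$ conditioned on the first $i$ bits of the table, with statistical error at most $\delta/(40N)$ on average over these bits. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ over the target, the error is at most $1/20$ at all $N$ prefixes of its table.

To predict the next bit, run $A$ on the known prefix $O(\log(N/\delta))$ times, and take the majority of the next bits of the tables obtained. Call a position *easy* if its true bit has conditional probability greater than $2/3$ given the preceding bits.

At an easy position with sampling error at most $1/20$, each trial is correct with probability greater than $0.61$. We can therefore make the majority wrong with probability at most $\delta/(2N)$. Hence, with probability at least $1-\delta$, no mistake occurs at an easy position. By averaging, we can fix the predictor's coins as advice and keep this bound over the target.

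The product of the conditional probabilities of all bits of a table is the probability of that table, which is at least $2^{-k}$. So at most $k/\log(3/2)<2k$ positions are not easy.

As in Proposition 1(a), we obtain a learner $L_1$ running in time $\mathrm{poly}(N,s,1/\delta)$, for which the target has a robust key of size less than $2k$ with probability at least $1-\delta$. Combine $L_1$ with the learner $L_0$ for CIRCUIT, as in the proof of Theorem 2. The combined learner satisfies (9). □

The figure below summarizes the results. All algorithms in it are non-uniform.

| Setting | Equivalent conditions |
|---|---|
| Any concept class | polynomial-time teachable ⇔ table-time teachable |
| Class closed under masks | polynomial-time teachable ⇔ self-directed learnable ⇔ compressible ⇔ recognizable |
| All samplers of circuits | teachable on average ⇔ no infinitely-often one-way function |

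## 6 Conclusion

The coding used by Shinohara and Miyano survives the criterion of Goldman and Mathias, in a modified form, until the adversary reveals almost the whole table. What remains is a problem about truth tables. For non-uniform learners and classes closed under masks, that problem is exactly compression.

Two questions are left open. The first is whether the advice $\pi$ can be removed from Theorem 1, which would make Corollary 1 uniform. The second is whether recognizability can be weakened to the existence of an ordinary natural property, which only has to reject a constant fraction of all tables.
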